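\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=2.4cm,bottom=2cm,left=2.4cm,right=2.4cm]{geometry}
\usepackage{algorithm,algorithmic,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\one}{\mathbf 1}
\newcommand{\A}{\mathcal A}
\newcommand{\eps}{\varepsilon}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}

\begin{document}

\title{The speed limit of alternating direction methods of multipliers with inertia}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract.}
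The alternating direction method of multipliers (ADMM) often spends many iterations on plateaus, where the multiplier or the primal variables drift at constant speed. In this paper, we ask whether inertia, or any other linear use of past iterates, can make this drift faster than over-relaxation does. For two blocks the answer is no. Every convergent scheme with finite memory and periodic coefficients has a primal and a dual speed whose product is less than $4$, and the generalized ADMM attains every such pair. For any number of blocks and any order of updates, we determine the attainable speeds exactly. The constant in this limit is also the sharp constant in the optimal $O(1/K)$ error bound over all linear-span methods, adaptive or not. In particular, sequential updates beat parallel ones by a factor that tends to $\sqrt3$ as the number of blocks grows. For robust principal component pursuit, we show that all convergent schemes cross a plateau with the same error, on a time scale set by the dual speed.

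\section{Introduction}

Our starting point is the separable convex problem
\begin{equation}\label{two}
\min_{u\in H_1,\,v\in H_2}\ F(u)+G(v)\quad\textrm{s.t.}\quad Mu+Nv=b
\end{equation}
in real Hilbert spaces. Here $F$ and $G$ are proper, convex and lower semicontinuous, and the bounded linear operators $M:H_1\to H$ and $N:H_2\to H$ are bounded below. Following the inertial methods of Chen et al.\ \cite{Chen} and of Bo\c t and Csetnek \cite{BotCs}, Yang and Tang \cite{YT} proposed the inertial ADMM
\begin{equation}\label{iadmm}
\left\{
\begin{aligned}
u^{k+1}&=\arg\min_u\{F(u)+\langle y^k,Mu\rangle+\tfrac\gamma2\|Mu+Nv^k-b\|^2\},\\
\rho^k&=Mu^{k+1}+Nv^k-b,\\
v^{k+1}&=\arg\min_v\{G(v)+\langle y^k+\alpha p^k,Nv\rangle+\tfrac\gamma2\|N(v-v^k)+(1+\alpha)\lambda\rho^k\|^2\},\\
y^{k+1}&=y^k+\alpha p^k+\gamma[N(v^{k+1}-v^k)+(1+\alpha)\lambda\rho^k],\\
p^{k+1}&=\alpha(p^k+\gamma\lambda\rho^k),
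\end{aligned}\right.
\end{equation}
which we have written with constant parameters $\gamma,\lambda>0$ and $\alpha\in[0,1)$. The case $\alpha=0$ is the generalized ADMM (GADMM) of Eckstein and Bertsekas \cite{EB}, which converges for $0<\lambda<2$.

In the experiments of \cite{YT} on robust principal component pursuit (RPCP), inertia brings no clear gain over the GADMM. The tables there also show a regularity that is not discussed. Eight runs with different algorithms or parameters stop at the same error to three digits, and their iteration counts are almost a function of $\lambda/(1-\alpha)$ alone; see Table \ref{tab}. This number measures how fast the multiplier drifts while the primal variables stand still. The GADMM makes it as close to $2$ as one likes. Can a better use of memory do more? A larger $\gamma$ speeds up the multiplier but slows down the primal variables, so the question has to be asked about both speeds together.

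Drift at constant speed is a known regime of the ADMM. Boley \cite{Boley} identified it for linear and quadratic programs, Banjac et al.\ \cite{Banjac} used it to detect infeasibility, and Kang and Yang \cite{KY} related it to plateaus in conic programming. The effect of inertia on linearized iterations was studied in \cite{IH,PL}. These works treat particular algorithms. Ryu \cite{Ryu} instead classified all convergent splittings of two monotone operators that store one vector, and Nilsson, \AA kerman and Giselsson \cite{NAG} did the same for two convex functions. For more blocks, large families of convergent schemes are known \cite{MT,BCN,MBG,BB}, and the averaged schemes with minimal memory were characterized in \cite{ACGN}. These classifications leave out inertia, which needs extra memory.

As for worst-case bounds, the ADMM has an ergodic $O(1/K)$ rate \cite{HY}. For sums of functions accessed by proximal steps, the optimal rate is known up to constant or logarithmic factors \cite{WS}. Oracle models with dependency graphs were introduced in \cite{Graph}, and the exact constant for a single operator was found in \cite{PR}. We know of no sharp constant that reflects the number of blocks or their order.

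The purpose of this paper is to answer the question above, with no bound on the finite memory and no assumption of nonexpansiveness. Our contributions are as follows. (i) We show that every convergent scheme has a dual speed $\tau$ and a primal speed matrix $L$, and that the attainable pairs are exactly those with $\tau\beta(L)<1$. Here $\beta$ is an explicit function determined by the order of the updates. (ii) We show that the best worst-case error after $K$ sweeps lies between $\sqrt{\beta(L)}DR/(K+1)$ and $\sqrt{\beta(L)}DR/(K-1)$, where $D$ and $R$ bound a primal and a dual solution. (iii) We prove that $\tau$ governs the plateaus of every convergent scheme on the RPCP problem.

Section 2 defines schemes, their speeds and the function $\beta$. Section 3 contains the main theorems. Section 4 treats the RPCP problem, and Section 5 concludes.

\section{Preliminaries}

We use standard facts of convex analysis from \cite{BC}. Real matrices act blockwise on tuples of vectors, and $\one=(1,\dots,1)^T$. Let $\mathcal L$ be the set of symmetric positive semidefinite $n\times n$ matrices with kernel $\R\one$. For $L\in\mathcal L$, we write $L^+$ for the pseudoinverse and $\|x\|_L^2=\sum_{i,j}L_{ij}\langle x_i,x_j\rangle$. The indicator function of a set $C$ is $\iota_C$.

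Since $M$ and $N$ are bounded below, the substitution $x_1=Mu$, $x_2=Nv-b$ turns (\ref{two}) into the case $n=2$ of
\begin{equation}\label{prob}
\min_{x\in H^n}\ \sum_{i=1}^nf_i(x_i)\quad\textrm{s.t.}\quad\sum_{i=1}^nx_i=0,\qquad f_i\in\Gamma_0(H).
\end{equation}
The same substitution works for any $n\ge2$. Put $\mathcal K_H=\{(x,\eta)\in H^n\times H:\sum_ix_i=0\}$. A \emph{KKT pair} is a point $(x,\eta)\in\mathcal K_H$ with $-\eta\in\partial f_i(x_i)$ for all $i$. We call (\ref{prob}) \emph{solvable} if it has one.

A \emph{block step} with input $a_i\in H$ and penalty $\gamma_i>0$ computes
\begin{equation}\label{step}
x_i=\arg\min_x\{f_i(x)+\tfrac{\gamma_i}2\|x-a_i\|^2\},\qquad y_i=\gamma_i(x_i-a_i).
\end{equation}
Equivalently, $(x_i,y_i)$ is the unique pair with $x_i-y_i/\gamma_i=a_i$ and $-y_i\in\partial f_i(x_i)$. A \emph{sweep} makes one step for each block. We fix a partial order $\preceq$ on $\{1,\dots,n\}$, and block $i$ may use the current output of block $j$ only if $j\prec i$. The usual total order gives \emph{sequential} (Gauss--Seidel) sweeps. The trivial order gives \emph{parallel} (Jacobi) sweeps.

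\begin{definition}\label{scheme}
A \emph{scheme} with memory $d$ and period $q$ has a state $s^k\in H^d$. Its $k$th sweep consists of the steps (\ref{step}) together with
\begin{equation}\label{lin}
a^k=C_ks^k+E_kx^k,\qquad s^{k+1}=A_ks^k+B_kx^k,
\end{equation}
where $(E_k)_{ij}=0$ unless $j\prec i$. The real matrices $A_k,B_k,C_k,E_k$ and the penalties are $q$-periodic in $k$ and independent of the problem. The scheme is \emph{convergent} if, for every solvable problem with $\dim H<\infty$ and every $s^0$, the sequence $s^{kq}$ converges and $(x^k,y^k)\to(x,\eta\one)$ for some KKT pair $(x,\eta)$.
\end{definition}

For $q=1$ this is essentially the model of frugal splittings in \cite{Ryu,MBG}. It contains (\ref{iadmm}), with state $(Nv^k-b,y^k,p^k)$. It also contains multistep inertia, separate inertia for each variable, unequal penalties, correction steps and cyclic parameter schedules.

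Fix a convergent scheme and let $\Phi:s^0\mapsto s^q$ be its period map. We first describe the fixed points of $\Phi$. Take $H=\R$. Consider the pairs $(s,(x,\eta))\in\R^d\times\mathcal K_\R$ such that inserting $s^0=s$ and $x^k\equiv x$ in (\ref{lin}) gives $y^k\equiv\eta\one$ and $s^q=s$. They form a linear space that does not depend on the $f_i$. For a solvable problem, a fixed point of $\Phi$ has periodic and convergent outputs, so it gives such a pair. Every $(x,\eta)\in\mathcal K_\R$ occurs, because it is the only KKT pair for $f_i=\frac12(\cdot-x_i-\eta)^2$.

Let $\mathcal N$ be the space of states paired with $(0,0)$. Adding an element of $\mathcal N$ to the state changes no output and commutes with $\Phi$. We therefore read states modulo $\mathcal N$, coordinatewise when $\dim H>1$. We obtain a linear map $S$ on $\mathcal K_H$, independent of the problem, with the following property: \emph{for each solvable problem, $S$ maps the KKT pairs bijectively onto the fixed points of $\Phi$.} It is injective on the KKT pairs because the state determines the outputs.

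\begin{lemma}\label{speeds}
For a convergent scheme there are a number $\tau\ne0$ and a real matrix $L$ with $\ker L=\R\one$ and $\one^TL=0$ such that, for $\dim H<\infty$ and any $s^0$:

{\rm(a)} if $f_i=\iota_{\{r_i\}}$ for all $i$, then $y_i^k/k\to\tau\sum_jr_j$;

{\rm(b)} if $f_i=\langle c_i,\cdot\rangle$ for all $i$, then $x^k/k\to-Lc$.

\noindent In both cases $\Phi(s)=\A s+w$ is affine, $\A^k$ converges to a projection $\Pi$, and $s^{kq}/k\to\Pi w$. Moreover,
\begin{equation}\label{drift}
\Pi w=qS\Big(0,\tau\sum_jr_j\Big)\ \textrm{ in case {\rm(a)}},\qquad \Pi w=qS(-Lc,0)\ \textrm{ in case {\rm(b)}}.
\end{equation}
\end{lemma}

We call $\tau$ the \emph{dual speed} and $L$ the \emph{primal speed} of the scheme.

\begin{proof}
We may take $H=\R$. In case (a), $w$ is linear in $r$, and $\A$ is the period map of the solvable problem $r=0$. Hence $\A^k$ converges to the projection $\Pi$ onto $\{S(0,\eta):\eta\in\R\}$ along the range of $I-\A$. So $s^{kq}/k\to\Pi w=qS(0,\eta(r))$ for a linear functional $\eta(r)$. The outputs within a period are affine in $s^{kq}$, which gives $y_i^k/k\to\eta(r)$.

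Now $\eta(r)=0$ exactly when $\Phi$ has a fixed point. This is the case if $\sum_jr_j=0$. Conversely, the run from a fixed point has bounded $y^k$. It is then also a run for the solvable problem $f_i=\kappa|\cdot-r_i|$ with $\kappa$ large, so convergence forces $\sum_jr_j=0$. Thus $\eta(r)=\tau\sum_jr_j$ with $\tau\neq0$.

In case (b), the range of $\Pi$ is $\{S(x,0):\sum_ix_i=0\}$. This defines $L$, with $\one^TL=0$, and gives the limit. Again $Lc=0$ exactly when $\Phi$ has a fixed point, which holds if $c\in\R\one$. Conversely, the run from a fixed point is a run for the solvable problem $f_i(x)=c_ix+\iota_{[-\kappa,\kappa]}(x)$ with $\kappa$ large. Since $y^k=-c$, we get $c\in\R\one$.
\end{proof}

The next lemma shows that the two speeds together determine the slow oscillations of the scheme on nearly parallel hyperplanes. Regard $H=\C^m$ as a real Hilbert space. Given idempotent complex matrices $P_i$, replace the minimization in (\ref{step}) by $x_i=(I-P_i)a_i$. The period map becomes a complex matrix $\A$. If the $P_i$ are orthogonal projections, this is the scheme applied to $f_i=\iota_{\ker P_i}$, and therefore
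\begin{equation}\label{stable}
\textrm{every eigenvalue of $\A$ equals $1$ or has modulus less than $1$.}
\end{equation}

\begin{lemma}\label{pert}
Let $e\in\R^m$ be a unit vector. Let the idempotents $P_i(\eps)$ be analytic near $0$, with $P_i(0)=ee^T$ and $P_i'(0)=\phi_ie^T+e\chi_i^T$, where $e^T\phi_i=e^T\chi_i=0$. If $\kappa=-\tau\sum_{i,j}L_{ij}\chi_i^T\phi_j$ is nonzero, then $\A(\eps)$ has eigenvalues
$$\nu_\pm(\eps)=1\pm q\sqrt\kappa\,\eps+O(\eps^2)$$
that are analytic near $0$.
\end{lemma}

\begin{proof}
The powers of $\A(0)$ converge to a projection $\Pi$, so the eigenvalue $1$ is semisimple. Its eigenvectors are the states $S(x,\eta e)$ with $\eta\in\C$, $e^Tx_i=0$ and $\sum_ix_i=0$. Start the scheme at such a state, and differentiate the run with respect to $\eps$ at $0$. The relations $P_ix_i^k=0$ and $(I-P_i)y_i^k=0$ give
$$ee^T\dot x_i^k=-(\chi_i^Tx_i)e,\qquad (I-ee^T)\dot y_i^k=\eta\phi_i.$$
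So the derivative is itself a run from the zero state. On $\C e$ it is case (a) of Lemma \ref{speeds} with $r_i=-(\chi_i^Tx_i)e$. On the orthogonal complement it is case (b) with $c_i=-\eta\phi_i$. By (\ref{drift}), $\Pi\A'(0)$ acts on the eigenspace as
$$(x,\eta)\mapsto q\Big(\eta L\phi,\ -\tau\sum_i\chi_i^Tx_i\Big).$$
This map has rank two and eigenvalues $\pm q\sqrt\kappa$, which are therefore simple.

Let $\Pi(\eps)$ be the spectral projection of $\A(\eps)$ for the eigenvalues near $1$. The matrix $\eps^{-1}(\A(\eps)-I)\Pi(\eps)$ is analytic at $0$, with value $\Pi\A'(0)\Pi$ there \cite[Section II.2.3]{Kato}. Its simple eigenvalues continue analytically, which proves the lemma.
\end{proof}

We now define the constant that appears in the main results.

\begin{definition}
A system $(e,h)=(e,h_1,\dots,h_n)$ of vectors in a Euclidean space is \emph{admissible} if
\begin{equation}\label{adm}
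\|e\|=1\quad\textrm{and}\quad\langle h_i,e-h_j\rangle=0\ \textrm{ whenever } i\preceq j.
\end{equation}
We then put $t_i=\langle h_i,e\rangle=\|h_i\|^2\in[0,1]$ and $\tilde h_i=h_i-t_ie$. For $L\in\mathcal L$, let
$$\beta(L)=\max\{\|\tilde h\|_L^2:(e,h)\textrm{ admissible}\}.$$
\end{definition}

The maximum exists because the admissible Gram matrices form a compact set. Since $\|\tilde h\|_L^2=\|h\|_L^2-t^TLt$, it can be computed by semidefinite programming.

\begin{lemma}\label{values}
For sequential and for parallel sweeps, respectively,
$$\beta(L)=\max_{0\le t_1\le\dots\le t_n\le1}\sum_{i,j}L_{ij}\big(\min(t_i,t_j)-t_it_j\big)
\quad\textrm{and}\quad\beta(L)=\frac14\max_{\|v_i\|\le1}\|v\|_L^2.$$
For $L_0=I-\frac1n\one\one^T$ these values are $(n^2-1)/(12n)$ and $n/4$. For every order, $\beta(L)>0$.
\end{lemma}

The first formula contains the covariance of the Brownian bridge. When $L$ is a graph Laplacian, the second is the semidefinite relaxation of max-cut \cite{GW}.

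\begin{proof}
In the sequential case, (\ref{adm}) says that $\langle h_i,h_j\rangle=t_i$ for $i\le j$. Hence $t_j-t_i=\|h_j-h_i\|^2\ge0$. Every such $t$ is realized in $L^2[0,1]$ by $e=1$ and $h_i=1_{[0,t_i]}$. In the parallel case, the only constraints are $\|\tilde h_i\|^2=t_i(1-t_i)$, so the $\tilde h_i$ are arbitrary vectors of norm at most $\frac12$.

For $L_0$, the sequential objective is $\frac1n\sum_{i<j}(t_j-t_i)(1-t_j+t_i)$. It is concave and its gradient vanishes at $t_i=i/n$, where it equals $(n^2-1)/(12n)$. In the parallel case $\|v\|_{L_0}^2\le n$, with equality for unit vectors of sum zero.

Finally, a system that is admissible for a linear extension of $\preceq$ is admissible for $\preceq$, and $L$ dominates a positive multiple of $L_0$. Hence $\beta(L)>0$.
\end{proof}

The last lemma supplies the coefficients of our algorithm. It uses semidefinite duality, as in performance estimation \cite{DT}.

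\begin{lemma}\label{dual}
Let $L\in\mathcal L$ and $0<\tau<1/\beta(L)$. There is $\bar t\in(0,1)^n$ with the following property. Let $(\psi^-,\psi)$ be one of the pairs
\begin{equation}\label{types}
\textrm{opening: }(0,\bar t),\qquad\textrm{regular: }(\bar t,\bar t+\one),\qquad\textrm{closing: }(\bar t,\one),
\end{equation}
and put $\omega=\psi-\psi^-$ and $\Omega={\rm diag}(\omega)$. Then there is a real matrix $Z$, with $Z_{ij}=0$ unless $j\preceq i$, such that
\begin{equation}\label{Q}
Q(\delta,\eta)=\eta^2/\tau-\|\Omega\delta+\eta\psi\|_L^2+2(\delta+\eta\one)^TZ\delta
\end{equation}
is positive definite on $\R^n\times\R$.
\end{lemma}

\begin{proof}
Let $(e^*,h^*)$ attain $\beta=\beta(L)$, and put $t_i^*=\langle h_i^*,e^*\rangle$. We claim that every admissible $(e,h)$ satisfies
\begin{equation}\label{three}
\|(h_i-t_i^*e)_i\|_L^2\le\beta,\qquad\|(t_i^*(e-h_i))_i\|_L^2\le\beta,\qquad\|((1-t_i^*)h_i)_i\|_L^2\le\beta.
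\end{equation}
The direct sum $\sqrt{1-\eps}\,(e^*,h^*)\oplus\sqrt\eps\,(e,h)$ is admissible, and its objective value is
$$(1-\eps)\|h^*\|_L^2+\eps\|h\|_L^2-\|t^*+\eps(t-t^*)\|_L^2.$$
The derivative at $\eps=0$ is $\|(h_i-t_i^*e)_i\|_L^2-\beta$. It is nonpositive, which gives the first bound.

Next, take the unit vector $e^*\otimes e$ and either of the families
$$h_i^*\otimes h_i,\qquad e^*\otimes e-(e^*-h_i^*)\otimes(e-h_i).$$
Both are admissible, because $\langle h_i,h_j\rangle=t_i$ and $\langle e-h_i,e-h_j\rangle=1-t_j$ for $i\preceq j$, and likewise for $h^*$. Apply the first bound to them. Then apply the linear contraction $a\otimes a'\mapsto\langle a,e^*\rangle a'$ to each component, which does not increase $\|\cdot\|_L$. This gives the other two bounds in (\ref{three}).

Choose $\bar t\in(0,1)^n$ close to $t^*$. Since $\tau\beta<1$, $\|h_i\|\le1$ and $L\one=0$, each pair in (\ref{types}) satisfies
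\begin{equation}\label{strict}
\|(\psi_ie-\omega_ih_i)_i\|_L^2<1/\tau\quad\textrm{for all admissible }(e,h).
\end{equation}
Suppose that no $Z$ makes $Q$ positive definite. Separate the affine space of forms (\ref{Q}) from the open cone of positive definite forms. The separating matrix is positive semidefinite and nonzero, so it is the Gram matrix of vectors $\delta_1,\dots,\delta_n,\eta$, not all zero. For every allowed $Z$ they satisfy
$$\|\eta\|^2/\tau-\|(\omega_i\delta_i+\psi_i\eta)_i\|_L^2+2\sum_{j\preceq i}Z_{ij}\langle\delta_i+\eta,\delta_j\rangle\le0.$$
Hence $\langle\delta_i+\eta,\delta_j\rangle=0$ for $j\preceq i$. Taking $j=i$ shows that $\eta\ne0$, so we may assume $\|\eta\|=1$. Then $(\eta,-\delta)$ is admissible and violates (\ref{strict}).
\end{proof}

\section{The speed limit for separable convex minimization problems}

We first state the algorithm that attains our bounds. Let $L\in\mathcal L$ and $0<\tau<1/\beta(L)$, and take $\psi,\omega,Z$ from Lemma \ref{dual}. Positive definiteness of $Q$ gives $Z_{ii}>0$ and $\vartheta:=1/\tau-\psi^TL\psi>0$. The block steps below resemble those of projective splitting \cite{ES}, but the correction step has fixed coefficients.

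\begin{algorithm}[htb]
\caption{One sweep (opening, regular or closing) with prescribed speeds $(\tau,L)$}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\sigma=(\hat x,\hat\eta)\in\mathcal K_H$.
\STATE Following the order $\preceq$, compute $(x_i,y_i)$ by (\ref{step}) with
$$\gamma_i=\omega_i/Z_{ii},\qquad a_i=\hat x_i-\hat\eta/\gamma_i+\omega_i^{-1}\sum_{j\prec i}Z_{ij}(y_j-\hat\eta);$$
\STATE $\delta=y-\hat\eta\one$ and $\Delta=\vartheta^{-1}(\one^TZ\delta-\psi^TL\Omega\delta)$;
\STATE $\hat x^+=\hat x+L(\Omega\delta-\psi\Delta)$ and $\hat\eta^+=\hat\eta+\Delta$.
\ENSURE $\sigma^+=(\hat x^+,\hat\eta^+)\in\mathcal K_H$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{main}
Fix $n\ge2$ and a partial order on the blocks.

{\rm(i)} The speeds of every convergent scheme, of any memory and period, satisfy
\begin{equation}\label{limit}
\tau>0,\qquad L\in\mathcal L,\qquad\tau\beta(L)<1.
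\end{equation}

{\rm(ii)} Let $(\tau,L)$ satisfy (\ref{limit}). Repeating the regular sweep of Algorithm \ref{alg} gives a convergent scheme with memory $n$, period $1$ and speeds $(\tau,L)$. For a solvable problem in any real Hilbert space, its state converges weakly to a KKT pair.
\end{theorem}

The idea of (i) goes back to Courant, Friedrichs and Lewy \cite{CFL}: waves in a stable difference scheme cannot outrun the spread of information. We construct subspaces along which information advances by one cell per sweep, while long waves travel at speed $\sqrt{\tau\beta(L)}$. The variable $\zeta$ below is the Fourier variable of this chain of cells.

\begin{proof}
(i) \emph{The sign of $\tau$.} Take $H=\R$ and $f_i(x)=x^2/(2\eps)$, so that $x_i=-\eps y_i$. The period map is analytic at $\eps=0$, where it has the simple eigenvalue $1$ with eigenvector $S(0,1)$. As in Lemma \ref{pert}, the derivative of the run from this state is case (a) of Lemma \ref{speeds} with $r_i=-1$. So the eigenvalue is $1-qn\tau\eps+O(\eps^2)$. Convergence for $\eps>0$, together with $\tau\neq0$, gives $\tau>0$.

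\emph{Symmetry of $L$.} Let $e,e'$ be the standard basis of $\C^2$ and let $\theta\in\C^n$. Put
$$P_i(\eps)=\frac{(e+\eps\theta_ie')(e+\eps\bar\theta_ie')^T}{1+\eps^2|\theta_i|^2}.$$
These are orthogonal projections for real $\eps$, and in Lemma \ref{pert} we have $\kappa=-\tau\bar\theta^TL\theta$. If $\kappa\ne0$, then (\ref{stable}) forces $\sqrt\kappa$ to be purely imaginary. Hence $\bar\theta^TL\theta$ is real and nonnegative for all $\theta\in\C^n$. So $L$ is symmetric and positive semidefinite, and $L\in\mathcal L$.

\emph{The limit.} Let $(e,h)$ attain $\beta(L)$. For $\zeta\in\C\setminus\{0\}$, define
$$g_i(\zeta)=e-h_i+\zeta h_i,\qquad P_i(\zeta)=g_i(1/\zeta)\,g_i(\zeta)^T.$$
By (\ref{adm}) with $i=j$, we have $g_i(\zeta)^Tg_i(1/\zeta)=1$. So $P_i(\zeta)$ is idempotent, and it is an orthogonal projection when $|\zeta|=1$. Let $\A(\zeta)$ be the corresponding period map.

For $i\prec j$, the coefficient of $\zeta^{-1}$ in $g_j(\zeta)^Tg_i(1/\zeta)$ is $\langle e-h_j,h_i\rangle=0$. Therefore $\zeta P_{j_l}(\zeta)\cdots P_{j_1}(\zeta)$ is a polynomial in $\zeta$ for every chain $j_1\prec\dots\prec j_l$. By (\ref{lin}), each block of the matrix of one sweep is a linear combination of the identity and of such products $P_{j_l}\cdots P_{j_1}$. Hence
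$$\mathcal B(\zeta)=\zeta^q\A(\zeta)$$
is a matrix polynomial.

On the unit circle, (\ref{stable}) bounds $|{\rm tr}\,\mathcal B(\zeta)^l|$ by the size of the matrix, for every $l$. By the maximum principle the same bound holds in the disc. The spectral radius equals $\limsup_l|{\rm tr}\,\mathcal B(\zeta)^l|^{1/l}$, so it is at most $1$ for $|\zeta|\le1$.

We have $P_i(1)=ee^T$ and $P_i'(1)=-\tilde h_ie^T+e\tilde h_i^T$. So Lemma \ref{pert} applies with $\eps=\zeta-1$ and $\kappa=\tau\beta(L)>0$. The function $\varphi(\zeta)=\zeta^q\nu_-(\zeta-1)$ is an eigenvalue of $\mathcal B(\zeta)$, it is analytic near $1$, and
$$\varphi(1)=1,\qquad\varphi'(1)=q\big(1-\sqrt{\tau\beta(L)}\big).$$
It is not constant. Otherwise $\A(\zeta)$ would have the eigenvalue $\zeta^{-q}$ on an arc of the unit circle, contrary to (\ref{stable}).

Write $\varphi(\zeta)=1-c(1-\zeta)^l+O(|1-\zeta|^{l+1})$ with $c\ne0$ and $l\ge1$. Since $|\varphi|\le1$ in the part of the disc near $1$, we have ${\rm Re}(cz^l)\ge0$ whenever ${\rm Re}\,z>0$. This forces $l=1$ and $c>0$. Thus $\varphi'(1)>0$, which means $\tau\beta(L)<1$.

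(ii) We prove an identity that holds for all three kinds of sweep. On $\mathcal K_H$, define
$$V_\psi(x,\eta)=\|x\|_{L^+}^2+2\sum_i\psi_i\langle x_i,\eta\rangle+\|\eta\|^2/\tau.$$
Then $V_{\psi+\one}=V_\psi$. Also $V_\psi(x,\eta)=\|x+L\psi\eta\|_{L^+}^2+\vartheta\|\eta\|^2$, so $V_\psi$ comes from an equivalent inner product $\langle\cdot,\cdot\rangle_\psi$ on $\mathcal K_H$.

Step 1 of Algorithm \ref{alg} says that $\Omega(x-\hat x)=Z\delta$. Steps 2 and 3 say that
\begin{equation}\label{riesz}
\langle\sigma^+-\sigma,(x',\eta')\rangle_\psi=\langle\Omega\delta,x'\rangle+\langle\one^TZ\delta,\eta'\rangle\quad\textrm{for all }(x',\eta')\in\mathcal K_H.
\end{equation}
Taking $(x',\eta')=\sigma^+-\sigma$ gives
\begin{equation}\label{length}
V_\psi(\sigma^+-\sigma)=\|\Omega\delta\|_L^2+\vartheta\|\Delta\|^2=2\langle\delta,Z\delta\rangle-Q(\delta,-\Delta),
\end{equation}
where $Q$ is extended to vectors by means of inner products.

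Let $\sigma'=(x',\eta')\in\mathcal K_H$. Insert $x=\hat x+\Omega^{-1}Z\delta$ and $y=\hat\eta\one+\delta$, and use (\ref{riesz}). We get
$$\sum_i\omega_i\langle x_i-x_i',y_i-\eta'\rangle=\sum_i\omega_i\langle\hat x_i-x_i',\hat\eta-\eta'\rangle+\langle\sigma^+-\sigma,\sigma-\sigma'\rangle_\psi+\langle\delta,Z\delta\rangle.$$
Twice the first sum on the right equals $V_\psi(\sigma-\sigma')-V_{\psi^-}(\sigma-\sigma')$. Together with (\ref{length}), this yields
\begin{equation}\label{energy}
V_\psi(\sigma^+-\sigma')+Q(\delta,-\Delta)=V_{\psi^-}(\sigma-\sigma')+2\sum_i\omega_i\langle x_i-x_i',y_i-\eta'\rangle.
\end{equation}

Now repeat the regular sweep, for which $\omega=\one$ and $V_\psi=V_{\psi^-}=V_{\bar t}$. This is a scheme with state space $\mathcal K_H\cong H^n$. If $\sigma'$ is a KKT pair, the last sum in (\ref{energy}) is nonpositive by monotonicity. So $V_{\bar t}(\sigma^k-\sigma')$ is nonincreasing and $\delta^k\to0$. It follows that $x^k-\hat x^k\to0$ and $\sum_i\langle x_i^k,y_i^k\rangle\to0$.

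Let $(\bar x,\bar\eta)\in\mathcal K_H$ be a weak cluster point of $\sigma^k$. Since $\sum_i\langle\bar x_i,\bar\eta\rangle=0$, we can pass to the limit in
$$\sum_i\langle x_i^k-x_i'',y_i^k-y_i''\rangle\le0,\qquad\textrm{where }-y_i''\in\partial f_i(x_i'').$$
Maximal monotonicity of $\partial f_1\times\dots\times\partial f_n$ then shows that $(\bar x,\bar\eta)$ is a KKT pair. By Opial's lemma, $\sigma^k$ converges weakly to a KKT pair. In particular the scheme is convergent, and its map $S$ is the identity.

It remains to identify its speeds $(\tau',L')$. By steps 2 and 3, in each sweep
$$\bar t^T\hat x^k+\hat\eta^k/\tau\ \textrm{ increases by }\sum_ix_i^k,\qquad\hat x^k+L\bar t\hat\eta^k\ \textrm{ increases by }Ly^k.$$
In case (a) of Lemma \ref{speeds}, $x^k=r$ and $\sigma^k/k\to(0,\tau'\sum_ir_i)$, so $\tau'=\tau$. In case (b), $y^k=-c$ and $\sigma^k/k\to(-L'c,0)$, so $L'=L$.
\end{proof}

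For $n=2$ we have $L=\ell\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$ with a scalar $\ell>0$. We can now answer the question of the introduction.

\begin{corollary}\label{cor}
Every convergent two-block scheme satisfies $\tau\ell<4$. It has the same speeds as the convergent GADMM with relaxation $\sqrt{\tau\ell}$ and penalty $\sqrt{\tau/\ell}$. If the inertial ADMM (\ref{iadmm}) is convergent, then
\begin{equation}\label{ispeed}
\tau=\frac{\gamma\lambda}{1-\alpha},\qquad\ell=\frac{\lambda}{\gamma(1-\alpha)},\qquad\frac\lambda{1-\alpha}<2.
\end{equation}
\end{corollary}

\begin{proof}
After relabeling, every two-block scheme is sequential. Lemma \ref{values} gives $\beta(L)=\ell/4$, so $\tau\ell<4$.

In (\ref{iadmm}), the multipliers produced by the two block steps are $y^k+\gamma\rho^k$ and $y^{k+1}$. If $\rho^k$ is eventually a constant $\rho$, then $p^k\to\alpha\gamma\lambda\rho/(1-\alpha)$, and so
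$$y^{k+1}-y^k-\gamma N(v^{k+1}-v^k)\to\frac{\gamma\lambda}{1-\alpha}\,\rho.$$
In case (a) of Lemma \ref{speeds}, $v^k$ is eventually constant and $\rho=r_1+r_2$. In case (b), eventually $y^k=-c_2$ and $\gamma\rho=c_2-c_1$. This proves (\ref{ispeed}). The case $\alpha=0$ gives the statement about the GADMM.
\end{proof}

Our second theorem allows arbitrary coefficients, including inertia chosen online as in \cite[Theorem 3.2]{YT}. A \emph{linear-span method} performs the sweeps $k=0,\dots,K-1$. It may choose in any way the penalties and the inputs
$$a_i^k\in{\rm span}\{x_j^l,y_j^l:\ l<k,\textrm{ or }l=k\textrm{ and }j\prec i\}.$$
It returns points $\bar x_1,\dots,\bar x_n$ in the span of all outputs. Fix $L\in\mathcal L$ and $D,R>0$. Consider the problems (\ref{prob}) that have a KKT pair with $\|x^*\|_{L^+}\le D$ and $\|\eta^*\|\le R$. We use the usual combination of objective error and constraint violation,
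$$\mathcal E(\bar x)=\sum_if_i(\bar x_i)-\sum_if_i(x_i^*)+R\Big\|\sum_i\bar x_i\Big\|\ge0.$$
Let $\mathcal E_K$ be the infimum, over linear-span methods, of the supremum of $\mathcal E(\bar x)$ over these problems.

\begin{theorem}\label{minimax}
For every $n\ge2$, every partial order and every $K\ge2$,
$$\frac{\sqrt{\beta(L)}\,DR}{K+1}\le\mathcal E_K\le\frac{\sqrt{\beta(L)}\,DR}{K-1}.$$
\end{theorem}

\begin{proof}
\emph{Upper bound.} Let $\tau\beta(L)<1$. Start Algorithm \ref{alg} at $\sigma=0$. Make one opening sweep, $K-2$ regular sweeps and one closing sweep. The weights $\omega_i^k$ of block $i$ are $\bar t_i,1,\dots,1,1-\bar t_i$, and their sum is $K-1$. Return $\bar x_i=(K-1)^{-1}\sum_k\omega_i^kx_i^k$.

Sum (\ref{energy}) with $\sigma'=(x^*,\eta')$, where $\|\eta'\|\le R$. This gives
$$2\sum_{k,i}\omega_i^k\langle x_i^k-x_i^*,\eta'-y_i^k\rangle\le V_0(\sigma')\le D^2+R^2/\tau.$$
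Use $f_i(x_i^k)-f_i(x_i^*)\le-\langle y_i^k,x_i^k-x_i^*\rangle$ and Jensen's inequality, and maximize over $\eta'$. We obtain $2(K-1)\mathcal E(\bar x)\le D^2+R^2/\tau$. Running the algorithm with $(\tau/c,cL)$ instead replaces the right side by $D^2/c+cR^2/\tau$. The minimum over $c>0$ is $2DR/\sqrt\tau$. Now let $\tau\uparrow1/\beta(L)$.

\emph{Lower bound.} We use a chain argument in the manner of \cite{Nes,WS}. Let $(e,h)$ attain $\beta=\beta(L)$ in $\R^m$, and put $\xi=L\tilde h/\beta$. Then
$$\sum_i\xi_i=0,\qquad\langle\xi_i,e\rangle=0,\qquad\sum_i\langle\xi_i,h_i\rangle=1,\qquad\|\xi\|_{L^+}^2=1/\beta.$$
Let $H$ be the direct sum of copies of $\R^m$ numbered $0,\dots,K+1$. Write $v^{[l]}$ for the vector $v$ placed in copy $l$. Define
$$g_i^0=e^{[0]}+h_i^{[1]},\qquad g_i^l=(e-h_i)^{[l]}+h_i^{[l+1]}\quad(1\le l\le K),\qquad x_i^*=\sum_{l=1}^{K+1}\xi_i^{[l]}.$$
For fixed $i$ the vectors $g_i^l$ are mutually orthogonal. Moreover, $\langle x_i^*,g_i^0\rangle=\langle\xi_i,h_i\rangle$ and $\langle x_i^*,g_i^l\rangle=0$ for $l\ge1$. Let $f_i$ be the indicator function of $x_i^*+\{g_i^0,\dots,g_i^K\}^\perp$. Then $(x^*,0)$ is a KKT pair. By scaling, it suffices to treat $D^2=\|x^*\|_{L^+}^2=(K+1)/\beta$.

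Let $G_i^k$ be the span of the $g_j^l$ with $l<k$, or with $l=k$ and $j\preceq i$. By (\ref{adm}), $G_i^k$ is orthogonal to $g_i^l$ for all $l>k$. So if $a_i^k\in G_i^k$, the projection in (\ref{step}) adds only multiples of $g_i^0,\dots,g_i^k$. By induction, $x_i^k,y_i^k\in G_i^k$. Hence each $\bar x_i$ vanishes in copy $K+1$.

If $\mathcal E(\bar x)<\infty$, then $\bar x_i\in{\rm dom}f_i$. Put $\bar e=\sum_{l=0}^Ke^{[l]}$. Since $\sum_lg_i^l=\bar e+h_i^{[K+1]}$, we get $\langle\bar x_i,\bar e\rangle=\langle\xi_i,h_i\rangle$. Summing over $i$ gives $\langle\sum_i\bar x_i,\bar e\rangle=1$. Therefore
$$\mathcal E(\bar x)\ge\frac{R}{\sqrt{K+1}}=\frac{\sqrt\beta\,DR}{K+1}.\qedhere$$
\end{proof}

\begin{remark}
For $L=L_0$, the bound on $x^*$ reads $\sum_i\|x_i^*\|^2\le D^2$. By Lemma \ref{values}, as $K\to\infty$,
$$\mathcal E_K\sim\sqrt{\frac{n^2-1}{12n}}\,\frac{DR}K\quad\textrm{(sequential)},\qquad\mathcal E_K\sim\frac{\sqrt n}2\,\frac{DR}K\quad\textrm{(parallel)}.$$
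So the best sequential method needs fewer sweeps than the best parallel one by the factor $\sqrt{3n^2/(n^2-1)}$. This factor is $2$ for two blocks and decreases to $\sqrt3$.
\end{remark}

\begin{remark}
The speeds of a proposed scheme come from two scalar computations, so Theorem \ref{main}(i) is a quick necessary test for convergence. For example, take the classical ADMM with periodic penalties $\gamma_k$. The computation in Corollary \ref{cor} shows that $\tau$ is the mean of the $\gamma_k$ and $\ell$ is the mean of the $1/\gamma_k$. Hence, whatever the period, it fails on some convex problem once the arithmetic mean of the penalties reaches four times their harmonic mean. The test is not sufficient for a given scheme to converge.
\end{remark}

\section{Application to robust principal component pursuit}

The speeds were defined on problems without solutions. In this section we show that the dual speed also controls the iterates on the solvable problem used in the experiments of \cite{YT}.

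\subsection{Plateaus of the RPCP problem}

The RPCP problem \cite{CLMW} for a square matrix $b$ is
\begin{equation}\label{rpcp}
\min_{u,v}\ \|u\|_*+\mu\|v\|_1\quad\textrm{s.t.}\quad u+v=b.
\end{equation}
Here $x_1=u$ and $x_2=v-b$. Let $b=u^*+v^*+\eps z$, where $\eps z$ stands for small corruptions that have not yet been detected. Let $u^*=U\Sigma V^T$ be a compact singular value decomposition. Let $T_1$ be the space of matrices $UX^T+YV^T$, and let $T_2$ be the space of matrices supported within the support of $v^*$. Define $\mathcal Y$ as the set of $\eta$ such that
$$P_{T_1}\eta=-UV^T,\quad\|P_{T_1^\perp}\eta\|_{\rm op}<1,\quad P_{T_2}\eta=-\mu\,{\rm sign}(v^*),\quad\|P_{T_2^\perp}\eta\|_\infty<\mu.$$
We assume that $T_1\cap T_2=\{0\}$ and $\mathcal Y\ne\emptyset$. These are the standard conditions for exact recovery at $\eps=0$ \cite{CLMW}. Put $T_0=(T_1+T_2)^\perp$, and write $z=z_0+z_1+z_2$ with $z_j\in T_j$.

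\begin{theorem}\label{plateau}
Suppose that $\eta^0-\theta z_0\in\mathcal Y$ for $0\le\theta\le\Theta$. Apply any convergent two-block scheme to (\ref{rpcp}), starting from the state $S((u^*,-u^*),\eta^0)$. There is $\kappa\in(0,1)$ such that, as $\eps\downarrow0$ and uniformly for $0\le k\le\Theta/(\tau\eps)$,
$$y_i^k=\eta^0-k\tau\eps z_0+O(\eps),\qquad(u^k,v^k)=(u^*,v^*)+\eps(z_1,z_2)+O(\eps\kappa^k+\eps^2),$$
where $u^k=x_1^k$ and $v^k=x_2^k+b$.
\end{theorem}

\begin{proof}
Let $\Phi(s,\eps)$ be the period map. The states $s(\theta)=S((u^*,-u^*),\eta^0-\theta z_0)$ are fixed points for $\eps=0$. At these states, the strict inequalities in $\mathcal Y$ keep all singular values and entries away from the thresholds of the two block steps. So $\Phi$ is smooth near $(s(\theta),0)$.

The derivative of singular value thresholding there is symmetric, has spectrum in $[0,1]$, and has range $T_1$; see the explicit differential in \cite{CST}. It is therefore the block step of a convex quadratic function with domain $T_1$. This function does not depend on the penalty, since the graph of its subdifferential is the tangent space to the graph of $\partial\|\cdot\|_*$. The linearization of the second step, including the derivative in $\eps$, is the projection onto $T_2-z$.

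Put $\A_\theta=\partial_s\Phi(s(\theta),0)$ and $w_\theta=\partial_\eps\Phi(s(\theta),0)$. Then $s\mapsto\A_\theta s+w_\theta$ is the period map of this linearized problem, which splits along $T_0\oplus T_0^\perp$. On $T_0$ it is case (a) of Lemma \ref{speeds} with $r=(0,-z_0)$. On $T_0^\perp$ it has a unique KKT pair, with primal part $(z_1,-z_1)$, because $T_1\cap T_2=\{0\}$. Hence the powers of $\A_\theta$ converge to a projection $\Pi$ onto $\{S(0,\eta):\eta\in T_0\}$ that does not depend on $\theta$. By (\ref{drift}), $\Pi w_\theta=q\tau s'(\theta)$.

Let $\theta_l=lq\tau\eps$, $\xi_l=s^{lq}-s(\theta_l)$ and $\xi_l^\perp=(I-\Pi)\xi_l$. For small $\xi$, the state $s(\theta)+\Pi\xi$ is again a fixed point at $\eps=0$. Taylor's formula thus gives
\begin{equation}\label{taylor}
\xi_{l+1}=\A_{\theta_l}\xi_l+\eps(I-\Pi)w_{\theta_l}+O\big((\|\xi_l\|+\eps)(\|\xi_l^\perp\|+\eps)\big).
\end{equation}
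The matrices $\A_\theta-\Pi$ form a compact family with spectral radii below $1$, so some fixed power of each has norm at most $\frac14$. Also $\theta_{l+1}-\theta_l=O(\eps)$. Hence, for small $\eps$, any product of $j$ consecutive matrices $\A_{\theta_l}-\Pi$ has norm at most $C\kappa^{jq}$, with constants $C$ and $\kappa<1$.

Put $d(\theta)=(I-\A_\theta+\Pi)^{-1}(I-\Pi)w_\theta$, and fix $C_0>(1+C)\max_\theta\|d(\theta)\|$. As long as $\|\xi_l^\perp\|\le C_0\eps$ and $\theta_l\le\Theta$, applying $\Pi$ to (\ref{taylor}) and using Gronwall's inequality gives $\Pi\xi_l=O(\eps)$. The remainder in (\ref{taylor}) is then $O(\eps^2)$. Applying $I-\Pi$, we obtain
$$\|\xi_l^\perp-\eps d(\theta_l)\|\le C\kappa^{lq}\eps\|d(0)\|+O(\eps^2).$$
For small $\eps$ this preserves the bound $\|\xi_l^\perp\|\le C_0\eps$. By induction, both estimates hold whenever $\theta_l\le\Theta$.

The formula for $y_i^k$ follows from $\xi_l=O(\eps)$. For $x^k$, expand the outputs of one period to first order. On $T_0$, the linearized primal output is $(0,-z_0)$ from every state. On $T_0^\perp$, the component of $d(\theta)$ is the fixed point of the linearized problem, whose primal output is $(z_1,-z_1)$. Hence
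$$x^k=(u^*,-u^*)+\eps(z_1,-z_0-z_1)+O(\eps\kappa^k+\eps^2),$$
which is the claim.
\end{proof}

\subsection{Results and discussion}

By Theorem \ref{plateau}, all convergent schemes rest at the same primal point, to first order, while their multipliers move along the same segment. The time needed to cross the segment is proportional to $1/\tau$. By Corollary \ref{cor}, some GADMM crosses it equally fast and has the same primal speed.

We ran no new experiments. Table \ref{tab} rearranges data from \cite[Tables 2 and 4]{YT} for order $1000$, rank $100$, $5\%$ corrupted entries, $\gamma=0.01$ and tolerance $10^{-7}$. For the method of \cite{Chen}, case (a) of Lemma \ref{speeds} gives $\tau=\gamma/(1-\alpha)$.

\begin{table}[htbp]
\centering\footnotesize
\caption{Eight runs from \cite{YT}, sorted by dual speed. The starred run uses an online rule for $\alpha$, and we list its cap.}\label{tab}
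\begin{tabular}{c|cccccccc}
\hline
Method&\cite{Chen}&\cite{Chen}&\cite{Chen}&(\ref{iadmm})&\cite{Chen}&(\ref{iadmm})&(\ref{iadmm})$^*$&GADMM\\
\hline
$\alpha$&0.05&0.1&0.2&0.3&0.3&0.2&0.05&0\\
$\lambda$&--&--&--&0.9243&--&1.2496&1.5&1.6\\
$\tau/\gamma$&1.05&1.11&1.25&1.32&1.43&1.56&1.58&1.60\\
$10^6\times$ rel.\ error of $v$&1.7197&1.7199&1.7196&1.7199&1.7192&1.7194&1.7200&1.7201\\
Iterations&91&87&78&77&72&69&70&69\\
$25+69\gamma/\tau$&91&87&80&77&73&69&69&68\\
\hline
\end{tabular}
\end{table}

The errors agree to three digits, and the iteration counts are nearly affine in $1/\tau$. Three more runs are reported for this setting. The classical ADMM, which is the slowest, stops at the higher level $1.8768$. The two fastest runs, with $\tau/\gamma=1.78$ and $1.88$, go on for $96$ and $101$ iterations and stop at the common lower level $0.6046$. All this is consistent with Theorem \ref{plateau}. The last row of the table is only an empirical fit, since the theorem describes a single plateau and not a whole run.

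\section{Conclusions}

We determined all primal and dual speeds that a convergent ADMM-type scheme with finite memory and periodic coefficients can have. For two blocks, the GADMM already attains all of them, so inertia of this kind cannot improve on relaxation. For $n$ blocks the exact limit is $\tau\beta(L)<1$, and $n$ stored vectors suffice to attain every pair below it. The same function $\beta$ gives the asymptotically sharp worst-case error of all linear-span methods. Our results do not address local linear rates, where inertia may still help, or randomized orders of the blocks.

\end{document}
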